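\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\key}{\mathrm{key}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad\ignorespaces}
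\title{\textbf{The unconstrained $n$-shot quantum capacity\\ of the pure-loss bosonic channel to within a constant,\\ at every transmissivity above one half}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to an additive constant, how many ebits can be generated by $n$ uses of a pure-loss bosonic channel with no assistance and no energy constraint. For every transmissivity $\eta\in(1/2,1)$ and every infidelity $\varepsilon\in(0,1)$, the optimal number is $n\log_2[\eta/(1-\eta)]+O(1)$. Thus the expansion has neither a $\sqrt n$ term nor a $\log n$ term. The converse is a fidelity bound that tends to zero with the number of ebits attempted above capacity and is independent of $n$. It holds for arbitrary encoded states and joint decoders.
Secret-key generation has the same capacity but behaves differently. Under a joint fidelity criterion for correctness and secrecy, its remainder is bounded for $\varepsilon<\eta$ and is positive of order $\log n$ for $\varepsilon>\eta$.
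The proofs study the generating function of the number of photons in the dark modes of an unbalanced beam splitter. Exchanging two equal parts of the output evaluates this function at a negative point. A small amount of added noise extends the resulting estimate to a disk, and the noise is then removed by analytic continuation, with constants independent of the number of modes.
\end{abstract}

\tableofcontents

\section{Introduction}

A strong converse says that the fidelity of the best code falls from one to zero as the rate crosses capacity. It leaves open how many qubits wide this transition is. For a typical noisy channel the width grows as the square root of the blocklength, and it determines how accurately the capacity describes a finite block.

The pure-loss bosonic channel of transmissivity $\eta\in(1/2,1)$ has unconstrained quantum capacity $q_\eta=\log_2[\eta/(1-\eta)]$~\cite{Wolf2007}. Wilde recently proved its strong converse~\cite{Wilde2026}. His bound shows that $n$ uses generate at most $nq_\eta+O(\sqrt n)$ ebits at any fixed fidelity, and he asked for the optimal behavior on the scale $\sqrt n$. We show that the transition has bounded width. The single number $nq_\eta$ describes the optimal code size to within a constant, at every blocklength and every fixed fidelity.

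\paragraph{Literature review.}
Mele, Barbarino, Giovannetti, and Fanizza proved that $nq_\eta-O(1)$ qubits are achievable~\cite{Mele2025}, so the difficulty lies in the converse. A converse with bounded remainder is known when two-way classical communication is allowed~\cite{WTB2017}. Its leading term is $-n\log_2(1-\eta)$, which exceeds $nq_\eta$ by an amount linear in $n$.

In finite dimensions, Morgan and Winter related converses for degradable channels to the symmetry between the environment and a degraded copy of the receiver~\cite{MorganWinter2014}. Exponential strong converses are now available~\cite{Kondra2026,ChengTomamichel2026,BeigiTomamichel2026}, as are second-order expansions for the erasure channel~\cite{WildeErasure2026}. Mao and Fang obtained a second-order expansion for finite-dimensional channels sufficiently close to reversible, with a bounded remainder when the dispersion vanishes~\cite{MaoFang2026}. Related comparisons of receiver and environment tests determine the capacities of low-noise bosonic channels~\cite{Mele2026,Pirandola2026,Zhuang2026}. The criteria in~\cite{Pirandola2026,Zhuang2026} require a transmissivity above $0.7$, even as the thermal noise vanishes. Our argument does not use these comparisons and covers every $\eta\in(1/2,1)$.

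\paragraph{Contribution and proof idea.}
Theorem~\ref{thm:main} gives two upper bounds on the fidelity, both independent of $n$ once the excess over $nq_\eta$ is fixed. The first is elementary and settles all infidelities $\varepsilon<\eta$ with explicit constants. The second settles every $\varepsilon<1$. Theorem~\ref{thm:key} shows that the point $\varepsilon=\eta$ is a real barrier: beyond it, secret-key codes exceed $nq_\eta$ by order $\log n$. Hence no argument that also applies to secret-key codes can prove the second bound. Quantum and private communication, which have equal capacities on this degradable channel~\cite{WildeQi2018}, separate at finite blocklength.

From~\cite{Wilde2026} we take the dark modes, their photon-number gap, and the observation that exchanging the outputs of a balanced beam splitter is dark-mode parity. For an unbalanced beam splitter, the exchange instead gives $(-\tau)^N$, where $N$ counts dark photons and $\tau<1$. The first bound follows from the smallest eigenvalue of this operator. That step is analogous to the spectral bound for intersecting families~\cite{Friedgut2008}; Kneser graphs were recently used to bound fidelities of erasure channels in~\cite{Castro2026}.

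For the second bound, we follow the spectrum of the output state as the transmissivity varies. A bounded monotone functional controls the flow of probability between its eigenspaces. Comparing fluctuations with such a flow is in the spirit of Salez's work on cutoff~\cite{Salez2024}. Transitions between comparable eigenvalues contribute little. The main new estimate, Lemma~\ref{lem:transpose}, shows that after a little noise is added, transitions to much smaller eigenvalues must create many dark photons. A three-lines argument then removes the noise.

\paragraph{Paper organization.}
Section~\ref{sec:main} states the results. Section~\ref{sec:exchange} proves the exchange identity and the elementary bound. Section~\ref{sec:transpose} proves the main estimate, and Section~\ref{sec:overlap} turns it into an overlap bound. Section~\ref{sec:completion} applies that bound to arbitrary codes. Section~\ref{sec:key} treats secret keys, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:codes} constructs the codes.

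\section{Channel, code model, and main theorems}\label{sec:main}

\subsection{Notation and the pure-loss channel}

Each of $A,B,E$ denotes $n$ bosonic modes, with annihilation operators $a_i,b_i,e_i$. For a vector $\ket\psi$, not necessarily normalized, $\psi_E$ denotes the reduced operator of $\proj\psi$ on $E$. An effect is an operator $P$ with $0\le P\le I$. Identity factors are omitted.

We label a beam splitter by the fraction $t$ that it sends to $E$. The isometry $V_t\colon A\to BE$ maps vacuum to vacuum and acts by
\begin{equation}
 a_i^\dagger\longmapsto\sqrt{1-t}\,b_i^\dagger+\sqrt t\,e_i^\dagger .
\end{equation}
The $n$-mode pure-loss channel of transmissivity $t$ is $\cL_t(Z)\coloneqq\Tr_B[V_tZV_t^\dagger]$. Tracing out $E$ instead gives $\cL_{1-t}$. The dark modes and their total photon number are
\begin{equation}
 d_i\coloneqq\sqrt{1-t}\,e_i-\sqrt t\,b_i,\qquad N_t\coloneqq\sum_{i=1}^nd_i^\dagger d_i .
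\end{equation}
The projection $\Pi_t\coloneqq V_tV_t^\dagger$ has range $\ker N_t$. We use the standard identities
\begin{equation}
 \cL_s\circ\cL_t=\cL_{st},\qquad \Tr\cL_t^\dagger(P)=t^{-n}\Tr P\quad(P\ge0).
 \label{eq:volume}
\end{equation}
The second is the dual form of $\cL_t(I)=t^{-n}I$~\cite{Ivan2011}; see also~\cite[Section~5.2]{Wilde2026}.

Let $D(z)$, $z\in\mathbb C^n$, be the displacement operators. The additive-noise channel is
\begin{equation}
 \cH_\nu(Z)\coloneqq\EE\big[D(z)ZD(z)^\dagger\big],
\end{equation}
where the $z_i$ are independent centered circular Gaussians with $\EE|z_i|^2=\nu$. These channels form a semigroup. They are unital and self-adjoint, and $\cL_t\circ\cH_\nu=\cH_{t\nu}\circ\cL_t$.

Throughout, $1/2<\eta<1$. The communication channel is $\cL_\eta$. We write
\begin{equation}
 V\coloneqq V_{1-\eta},\quad \Pi\coloneqq\Pi_{1-\eta},\quad N\coloneqq N_{1-\eta},\quad
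 \tau\coloneqq\frac{1-\eta}{\eta},\quad q_\eta\coloneqq\log_2\frac1\tau .
\end{equation}

\subsection{Codes and fidelity}

An $(n,M)$ entanglement-generation code is a state $\rho_{RA}$ with $\dim R=M$, together with a decoding channel $\cD\colon B\to\widehat R$. Its fidelity is
\begin{equation}
 F\coloneqq\bra{\Phi_M}(\id_R\otimes\cD\circ\cL_\eta)(\rho_{RA})\ket{\Phi_M},
\end{equation}
where $\ket{\Phi_M}$ is maximally entangled on $R\widehat R$. This is the model of~\cite{Wilde2026}. It imposes no energy constraint and includes all entanglement-transmission codes. Let $F^*(n,M)$ be the supremum of $F$. Let $M^*(n,\varepsilon)$ be the largest $M$ for which some code has $F\ge1-\varepsilon$. We measure code size by
\begin{equation}
 x\coloneqq M\,2^{-nq_\eta}=M\tau^n .
\end{equation}

\begin{theorem}[Fidelity bounds independent of the blocklength]\label{thm:main}
For all $\eta\in(1/2,1)$ and $n,M\in\mathbb N$,
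\begin{equation}
 \frac1{1+x}\le F^*(n,M)\le1-\eta+\frac\eta x .
 \label{eq:explicit}
\end{equation}
Moreover, there is a universal constant $C$ such that, whenever $x>1$,
\begin{equation}
 F^*(n,M)\le\frac{C}{\sqrt{2\eta-1}\;(\log_2x)^{1/10}} .
 \label{eq:uniform}
\end{equation}
\end{theorem}

\begin{corollary}[Bounded remainder]\label{cor:main}
For all $\eta\in(1/2,1)$, $\varepsilon\in(0,1)$, and $n\in\mathbb N$,
\begin{equation}
 \log_2\frac{\varepsilon}{2(1-\varepsilon)}\le\log_2M^*(n,\varepsilon)-nq_\eta
 \le\frac{C^{10}}{(2\eta-1)^5(1-\varepsilon)^{10}} .
\end{equation}
If $\varepsilon<\eta$, the upper bound can be replaced by $\log_2[\eta/(\eta-\varepsilon)]$.
\end{corollary}

\begin{proof}
The upper bounds rearrange~\eqref{eq:uniform} and~\eqref{eq:explicit}. Put $y\coloneqq2^{nq_\eta}\varepsilon/(1-\varepsilon)$. By~\eqref{eq:explicit}, every $M<y$ is achievable, and so is $M=1$. Hence $M^*\ge\max\{1,\lceil y\rceil-1\}\ge y/2$.
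\end{proof}

At $\varepsilon=0.01$, for example, the corollary locates $\log_2M^*$ in an interval shorter than eight qubits, for every $n$ and every $\eta\in(1/2,1)$. The restriction $\eta>1/2$ is necessary. For $0<\eta\le1/2$ the capacity is zero, but a single photon in one of $n$ modes carries $\log_2n$ qubits with fidelity at least $\eta$.

\subsection{Secret-key codes}

An $(n,M)$ key code consists of positive operators $\rho_1,\ldots,\rho_M$ on $A$ with total trace one and a measurement $\{\Lambda_y\}_{y=1}^M$ on $B$. The sender holds the label $y$, and the receiver holds the measurement outcome. We use a joint fidelity criterion, as in~\cite{WTB2017}. Namely, $F_\key$ is the largest fidelity between the state of the two labels and $E$ and a state consisting of a uniform shared key independent of $E$. By Uhlmann's theorem,
\begin{equation}
 \sqrt{F_\key}=\sup\frac1{\sqrt M}\sum_{y=1}^M\abs{\bra{\gamma_y}\Lambda_y^{1/2}V\ket{\phi_y}} .
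 \label{eq:key-fidelity}
\end{equation}
The supremum is over purifications $\ket{\phi_y}_{RA}$ of $\rho_y$, with $R$ arbitrary, and unit vectors $\ket{\gamma_y}_{RBE}$ having a common marginal $\gamma_E$. Define $M_\key^*(n,\varepsilon)$ in the same way as $M^*(n,\varepsilon)$.

The fidelity $F$ is linear in $\rho_{RA}$, so pure encoded states suffice for entanglement generation. Measuring $R$ and $\widehat R$ turns such a code into a key code with $F_\key\ge F$. Thus $M^*_\key\ge M^*$.

\begin{theorem}[A logarithmic term for secret keys]\label{thm:key}
Fix $\eta\in(1/2,1)$, $\varepsilon\in(0,1)$, and an integer $j\ge1$. As $n\to\infty$:
\begin{enumerate}
\item[(a)] If $\varepsilon<\eta$, then $\log_2M_\key^*(n,\varepsilon)=nq_\eta+O(1)$.
\item[(b)] If $1-\varepsilon<(1-\eta)^j$, then $\log_2M_\key^*(n,\varepsilon)\ge nq_\eta+j\log_2n-O(1)$.
\item[(c)] If $1-\varepsilon>\tau^{j+1}$, then $\log_2M_\key^*(n,\varepsilon)\le nq_\eta+j\log_2n+O(1)$.
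\end{enumerate}
In particular, $\log_2M_\key^*(n,\varepsilon)-\log_2M^*(n,\varepsilon)=\Theta(\log n)$ for every $\varepsilon\in(\eta,1)$.
\end{theorem}

\section{Exchanging the outputs of an unbalanced beam splitter}\label{sec:exchange}

Fix $0<t<1/2$ and put $\tau_t\coloneqq t/(1-t)$, so that $\tau=\tau_{1-\eta}$. Let $W\colon B\to E'B'$ be the beam-splitter isometry that sends the fraction $\tau_t$ to $E'$. Let $S$ exchange $E$ and $E'$. Both receive the fraction $t$ of the input, so $SWV_t=WV_t$.

\begin{lemma}[Exchange identity]\label{lem:exchange}
We have $W^\dagger SW=(-\tau_t)^{N_t}$. Consequently:
\begin{enumerate}
\item[(i)] For every bounded operator $K$ on $B$ and every vector $\ket\gamma_{RBE}$,
\begin{equation}
 \abs{\bra\gamma K^\dagger(-\tau_t)^{N_t}K\ket\gamma}\le\Tr\big[KK^\dagger\cL_{\tau_t}^\dagger(\gamma_E)\big].
\end{equation}
\item[(ii)] For every bounded operator $Z$ on $E$ and every vector $\ket\psi=V_t\ket\phi_{RA}$,
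\begin{equation}
 \abs{\bra\psi Z^\dagger(-\tau_t)^{N_t}Z\ket\psi}\le\norm{Z^\dagger\ket\psi}^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The operators $W$, $S$, and $W^\dagger$ are second quantizations of one-photon contractions, and so is their product. On the one-photon space of $(e_i,b_i)$, that product has the matrix
\begin{equation}
 \begin{pmatrix}0&\sqrt{\tau_t}\\ \sqrt{\tau_t}&1-\tau_t\end{pmatrix}.
\end{equation}
The bright vector $(\sqrt t,\sqrt{1-t})$ has eigenvalue $1$, and the dark vector $(\sqrt{1-t},-\sqrt t)$ has eigenvalue $-\tau_t$. This proves the identity.

For (i), let $\{\ket c\}$ be an orthonormal basis of $B'$ and put $K_c\coloneqq\bra cWK$. After identifying the Fock spaces $B$, $E$, and $E'$,
\begin{equation}
 K^\dagger W^\dagger SWK=\sum_c(K_c^\dagger\otimes I)S(K_c\otimes I)=\sum_c(I\otimes K_c)S(I\otimes K_c^\dagger).
\end{equation}
The expectation of the last sum has modulus at most $\sum_c\Tr[\gamma_EK_cK_c^\dagger]$, which is the stated trace.

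For (ii), put $\ket\zeta\coloneqq W\ket\psi$. Since $S\ket\zeta=\ket\zeta$,
\begin{equation}
 \bra\zeta Z_E^\dagger SZ_E\ket\zeta=\bra\zeta Z_E^\dagger Z_{E'}\ket\zeta=\bra\zeta Z_{E'}Z_E^\dagger\ket\zeta .
\end{equation}
Now apply Cauchy--Schwarz and $\zeta_{E'}=\zeta_E=\psi_E$.
\end{proof}

\begin{proposition}\label{prop:explicit}
Every $(n,M)$ key code satisfies $F_\key\le1-\eta+\eta/x$.
\end{proposition}

\begin{proof}
Take vectors as in~\eqref{eq:key-fidelity} and define
\begin{equation}
 G(u)\coloneqq\frac1M\sum_y\bra{\gamma_y}\Lambda_y^{1/2}u^N\Lambda_y^{1/2}\ket{\gamma_y},\qquad|u|\le1 .
 \label{eq:key-G}
\end{equation}
Here $0^N=\Pi$. By Cauchy--Schwarz, the expression under the supremum in~\eqref{eq:key-fidelity} is at most $\sqrt{G(0)}$. Lemma~\ref{lem:exchange}(i) and~\eqref{eq:volume} give
\begin{equation}
 |G(-\tau)|\le\frac1M\sum_y\Tr\big[\Lambda_y\cL_\tau^\dagger(\gamma_E)\big]=\frac{\tau^{-n}}M=\frac1x .
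 \label{eq:G-small}
\end{equation}
Since $(-\tau)^N\ge(1+\tau)\Pi-\tau I$, we obtain $(1+\tau)G(0)\le\tau+1/x$. Finally, $1+\tau=1/\eta$.
\end{proof}

This proves the upper bound in~\eqref{eq:explicit}. The lower bound is proved in Appendix~\ref{app:quantum}. Sections~\ref{sec:transpose}--\ref{sec:completion} prove~\eqref{eq:uniform}.

\section{A dark-photon estimate independent of the number of modes}\label{sec:transpose}

Suppose that an operator $X$ maps eigenvectors of a state $\sigma$ to eigenvectors with much smaller eigenvalues. Then $\Tr\sigma XX^\dagger$ is much smaller than $\Tr\sigma X^\dagger X$. The next lemma shows that a smoothed version of such an operator creates many dark photons. The amount of smoothing enters only through its logarithm.

\begin{lemma}\label{lem:transpose}
Let $0<\nu\le t<1/2$. Let $\ket\phi_{RA}$ have finite photon support, and put $\ket\psi\coloneqq V_t\ket\phi$ and $\sigma\coloneqq\cH_\nu(\psi_E)$. Suppose that bounded operators $X_1,\ldots,X_n$ on $E$ and numbers $\alpha\ge0$, $r>0$ satisfy
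\begin{equation}
 \sum_i\Tr\sigma X_i^\dagger X_i\le\alpha,\qquad\sum_i\Tr\sigma X_iX_i^\dagger\le\alpha e^{-r}.
\end{equation}
Then
\begin{equation}
 \sum_i\norm{(I+N_t)^{-1/2}\cH_\nu(X_i)\ket\psi}^2\le\frac{\alpha\ln(1/\nu)}{(1-2t)\,r}.
 \label{eq:transpose}
\end{equation}
\end{lemma}

\begin{proof}
Put $X_i(z)\coloneqq D(z)^\dagger X_iD(z)$ and $Y_i\coloneqq\cH_\nu(X_i)=\EE X_i(z)$. The function
\begin{equation}
 H(u)\coloneqq\sum_i\bra\psi Y_i^\dagger u^{N_t}Y_i\ket\psi
\end{equation}
is a power series with nonnegative coefficients. Convexity of the squared norm gives $|H(u)|\le H(1)\le\alpha$ on the unit disk. The left side of~\eqref{eq:transpose} equals $\int_0^1H(u)\,du$.

\step{1. Commutators of the smoothed operators.}
The map $z\mapsto D(z)^\dagger Y_iD(z)$ is smooth in operator norm, since derivatives fall on the Gaussian density. Thus $Y_i$ preserves the vectors with finite photon-number moments of all orders. For $\mathbf m\in\mathbb N_0^n$, let $Y_i^{(\mathbf m)}$ be obtained from $Y_i$ by applying $[e_l,\,\cdot\,]$ exactly $m_l$ times for each $l$. This commutator acts as $\partial/\partial\bar z_l$, so Gaussian integration by parts gives
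\begin{equation}
 Y_i^{(\mathbf m)}=\nu^{-|\mathbf m|}\,\EE\big[z^{\mathbf m}X_i(z)\big].
\end{equation}
The functions $\bar z^{\mathbf m}/\sqrt{\mathbf m!\,\nu^{|\mathbf m|}}$ are orthonormal. Bessel's inequality for the vector-valued functions $z\mapsto X_i(z)^\dagger\ket\psi$ therefore yields
\begin{equation}
 \sum_{i,\mathbf m}\frac{\nu^{|\mathbf m|}}{\mathbf m!}\norm{Y_i^{(\mathbf m)\dagger}\ket\psi}^2
 \le\sum_i\EE\norm{X_i(z)^\dagger\ket\psi}^2=\sum_i\Tr\sigma X_iX_i^\dagger\le\alpha e^{-r}.
 \label{eq:bessel}
\end{equation}

\step{2. Taylor expansion at the exchange point.}
We use the identities
\begin{equation}
 \frac1{j!}\frac{d^j}{du^j}u^{N_t}=\sum_{|\mathbf m|=j}\frac1{\mathbf m!}(d^{\mathbf m})^\dagger u^{N_t}d^{\mathbf m},
 \qquad
 d^{\mathbf m}Y_i\ket\psi=(1-t)^{|\mathbf m|/2}\,Y_i^{(\mathbf m)}\ket\psi ,
\end{equation}
where $d^{\mathbf m}\coloneqq\prod_ld_l^{m_l}$. The first is checked in the dark Fock basis, and the second follows from $d_l\ket\psi=0$. By Lemma~\ref{lem:exchange}(ii),
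\begin{equation}
 \frac{|H^{(j)}(-\tau_t)|}{j!}\le(1-t)^j\sum_i\sum_{|\mathbf m|=j}\frac1{\mathbf m!}\norm{Y_i^{(\mathbf m)\dagger}\ket\psi}^2 .
\end{equation}
Summing the Taylor series and using~\eqref{eq:bessel} gives
\begin{equation}
 |H(u)|\le\alpha e^{-r}\qquad\text{whenever }|u|<1\text{ and }|u+\tau_t|\le\frac\nu{1-t}.
 \label{eq:small-disk}
\end{equation}

\step{3. Continuation to the positive axis.}
Apply the disk automorphism $w=(u+\tau_t)/(1+\tau_tu)$. It satisfies
\begin{equation}
 |u+\tau_t|=\frac{(1-\tau_t^2)|w|}{|1-\tau_tw|}\le\frac{|w|}{1-t},
\end{equation}
so~\eqref{eq:small-disk} applies when $|w|\le\nu$. For $u\in[0,1)$ we have $w\ge\tau_t\ge\nu$ and
\begin{equation}
 \ln\frac1w\ge1-w=\frac{(1-\tau_t)(1-u)}{1+\tau_tu}\ge(1-2t)(1-u).
\end{equation}
Hadamard's three-circles theorem now gives
\begin{equation}
 H(u)\le\alpha\exp\!\left(-r\,\frac{\ln(1/w)}{\ln(1/\nu)}\right)
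 \le\alpha\exp\!\left(-\frac{r(1-2t)(1-u)}{\ln(1/\nu)}\right).
\end{equation}
Integration over $u\in[0,1]$ proves~\eqref{eq:transpose}.
\end{proof}

\section{An overlap bound for unequal output dimensions}\label{sec:overlap}

Take a vector whose receiver marginal is widely spread, and project it onto the range of the channel isometry. We show that the result cannot have much weight in a small subspace of the environment.

\begin{proposition}\label{prop:overlap}
There is a universal constant $C_1$ with the following property. Let $R$ be finite dimensional, let $\ket\xi_{RBE}$ have norm at most one, and let $P$ be a projection on $E$. If $k>0$ and
\begin{equation}
 \norm{\xi_B}_\infty\Tr P\le\tau^ne^{-k},
 \label{eq:dimension-gap}
\end{equation}
then
\begin{equation}
 \norm{P\,\Pi\ket\xi}^2\le\frac{C_1}{(2\eta-1)\,k^{1/5}} .
 \label{eq:overlap}
\end{equation}
\end{proposition}

The proof occupies the rest of this section.

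\subsection{Weight in small subspaces}

Applying photon cutoffs to $B$ and $E$ does not increase $\norm{\xi_B}_\infty$. By continuity, we may therefore assume that $\ket\xi$ has finite photon support. Put
\begin{equation}
 \ket\phi\coloneqq V^\dagger\ket\xi,\qquad\rho\coloneqq\phi_A,\qquad v\coloneqq\frac{\eta^{-n}}{\norm{\xi_B}_\infty}.
\end{equation}
Then $\ket\phi$ has finite photon support and $\Tr\rho\le1$. We may assume that $\ket\phi\ne0$. For $0<t\le1$ and $\kappa\ge0$, define
\begin{equation}
 \sigma_{t,\kappa}\coloneqq\cL_t(\cH_\kappa(\rho)),\qquad
 \mu_{t,\kappa}(k)\coloneqq\sup\big\{\Tr T\sigma_{t,\kappa}:0\le T\le I,\ \Tr T\le t^nve^{-k}\big\}.
 \label{eq:mu}
\end{equation}
By~\eqref{eq:volume}, $\mu_{t,\kappa}(k)$ is nondecreasing in $t$. It is nonincreasing in $\kappa$, because additive noise is unital and trace preserving. Also $\mu_{t,\kappa}(k)\le ve^{-k}$. Hypothesis~\eqref{eq:dimension-gap} says that $\Tr P\le(1-\eta)^nve^{-k}$, and so
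\begin{equation}
 \norm{P\,\Pi\ket\xi}^2=\Tr P\sigma_{1-\eta,0}\le\mu_{1-\eta,0}(k).
 \label{eq:to-mu}
\end{equation}
We will use two intervals of transmissivities between $1-\eta$ and $1/2$. Set
\begin{equation}
 g\coloneqq\frac{2\eta-1}8,\qquad t_0\coloneqq\frac12-3g,\qquad t_1\coloneqq\frac12-2g,\qquad t_2\coloneqq\frac12-g .
\end{equation}
Then $g<1/8$, $t_0>1-\eta$, and $t_1>1/4$.

\subsection{The bound in the presence of noise}

\begin{lemma}\label{lem:noisy}
For $t\le t_1$, $0<\kappa\le1$, and $k\ge6$,
\begin{equation}
 \mu_{t,\kappa}(k)\le\frac{3\sqrt{\ln(4/\kappa)}}{g\,k^{1/4}} .
\end{equation}
\end{lemma}

\begin{proof}
By monotonicity, it suffices to prove the bound for one $t\in[t_1,t_2]$.

\step{1. Choice of transmissivity.}
Let $f(\lambda)$ equal $0$ for $\lambda\le e^{k/3}$, equal $1$ for $\lambda\ge e^{2k/3}$, and be linear in $\ln\lambda$ in between. Its slope in $\ln\lambda$ is at most $s\coloneqq3/k\le1/2$. Define
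\begin{equation}
 \Gamma(\lambda)\coloneqq\int_0^\lambda f,\qquad\hat\sigma_t\coloneqq t^nv\,\sigma_{t,\kappa},\qquad
 \Psi(t)\coloneqq\frac{\Tr\Gamma(\hat\sigma_t)}{t^nv}\in[0,1].
\end{equation}
The operator $\sigma\coloneqq\sigma_{t,\kappa}$ has finite photon-number moments of all orders. It has trivial kernel, because the displacements act irreducibly. It satisfies, in trace norm, the loss equation
\begin{equation}
 t\,\partial_t\sigma=\sum_i\Big(\tfrac12\{e_i^\dagger e_i,\sigma\}-e_i\sigma e_i^\dagger\Big).
\end{equation}
Since $\Gamma$ is convex with bounded continuous derivative, Klein's inequality shows that $\Tr\Gamma(\hat\sigma_t)$ has derivative $\Tr[f(\hat\sigma_t)\,\partial_t\hat\sigma_t]$.

Write $\hat\sigma_t=\sum_j\lambda_j\proj{u_j}$, $f_j\coloneqq f(\lambda_j)$, and $c_{lj}\coloneqq\sum_i|\bra{u_l}e_i\ket{u_j}|^2$. Only finitely many $f_j$ are nonzero, so the following sums converge absolutely. With $h_j\coloneqq\lambda_jf_j-\Gamma(\lambda_j)$,
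\begin{equation}
 t^nv\cdot t\Psi'(t)=n\sum_jh_j+\sum_{l,j}c_{lj}\lambda_j(f_j-f_l).
\end{equation}
The canonical commutation relation gives $n\sum_jh_j=\sum_{l,j}c_{lj}(h_l-h_j)$. This absorbs the explicit factor $n$ and leaves
\begin{equation}
 t\Psi'(t)=\frac1{t^nv}\sum_{l,j}c_{lj}\beta_{lj},\qquad
 \beta_{lj}\coloneqq\int_{\lambda_l}^{\lambda_j}\big(f(\lambda)-f_l\big)\,d\lambda\ge0 .
 \label{eq:flow}
\end{equation}
By the mean value theorem, we can fix $t\in[t_1,t_2]$ with
\begin{equation}
 t\Psi'(t)\le\frac1{2g}.
 \label{eq:flow-bound}
\end{equation}

\step{2. Splitting the commutator.}
Put $\Delta\coloneqq|f_j-f_l|$ and $p\coloneqq\Delta/s\le|\ln(\lambda_j/\lambda_l)|$. If $\lambda$ is at logarithmic distance $y$ from $\lambda_j$, then $|f(\lambda)-f_l|\ge\Delta-sy$. Hence
\begin{align}
 \beta_{lj}&\ge\lambda_j\int_0^p(\Delta-sy)\,dy=\frac{\lambda_j\Delta^2}{2s}&&\text{if }\lambda_l\ge\lambda_j,\label{eq:up}\\
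 \beta_{lj}&\ge\lambda_j\int_0^p(\Delta-sy)e^{-y}\,dy=\lambda_js(p-1+e^{-p})\ge\frac{\lambda_j\Delta^2}{2s+\Delta}&&\text{if }\lambda_l<\lambda_j.\label{eq:down}
\end{align}
The last inequality is equivalent to $e^{-p}\ge(2-p)/(2+p)$.

The matrix elements of $[e_i,f(\hat\sigma_t)]$ are $(f_j-f_l)\bra{u_l}e_i\ket{u_j}$. Set $r\coloneqq\sqrt k\ge2$ and write
\begin{equation}
 [e_i,f(\hat\sigma_t)]=X_i+X_i',
\end{equation}
where $X_i$ retains exactly the elements with $\lambda_l<e^{-r}\lambda_j$. Both operators have finite rank. An element of $X_i'$ with $\lambda_l<\lambda_j$ has $\Delta\le sr$, and every element has $\Delta\le1$. Eqs.~\eqref{eq:flow}--\eqref{eq:down} thus give
\begin{equation}
 \sum_i\Tr\sigma X_i'^\dagger X_i'\le\frac{s(2+r)}{2g}\le\frac3{g\sqrt k},\qquad
 \sum_i\Tr\sigma X_i^\dagger X_i\le\frac1g,\qquad
 \sum_i\Tr\sigma X_iX_i^\dagger\le\frac{e^{-r}}g .
 \label{eq:split}
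\end{equation}
The third bound follows from the second, since reversing the order replaces the weight $\lambda_j$ by $\lambda_l$.

\step{3. The dark fluctuation.}
Let $\nu\coloneqq t\kappa$, $\ket\psi\coloneqq V_t\ket\phi$, and $Y\coloneqq\cH_\nu(f(\hat\sigma_t))$, regarded as an effect on $E$. Then $\sigma=\cH_\nu(\psi_E)$ and
\begin{equation}
 d_iY\ket\psi=\sqrt{1-t}\,\big(\cH_\nu(X_i)+\cH_\nu(X_i')\big)\ket\psi,\qquad
 I-\Pi_t=\sum_id_i^\dagger(I+N_t)^{-1}d_i .
\end{equation}
Bound the contribution of $X_i'$ by $\norm{\cH_\nu(X_i')\ket\psi}^2\le\Tr\sigma X_i'^\dagger X_i'$, and that of $X_i$ by Lemma~\ref{lem:transpose}. Since $1-2t\ge2g$ and $\kappa/4\le\nu\le t$, Eq.~\eqref{eq:split} and the triangle inequality yield
\begin{equation}
 \norm{(I-\Pi_t)Y\ket\psi}\le\sqrt{\frac3{g\sqrt k}}+\sqrt{\frac{\ln(4/\kappa)}{2g^2\sqrt k}}\le\frac{2\sqrt{\ln(4/\kappa)}}{g\,k^{1/4}} .
 \label{eq:fluctuation}
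\end{equation}

\step{4. From the fluctuation to the mean.}
The receiver can perform the same test using $Q\coloneqq\cL_{t/\eta}^\dagger(Y)$ on $B$. By the Kadison--Schwarz inequality,
\begin{equation}
 \norm{(I-\Pi)QV\ket\phi}^2=\Tr\rho\big[\cL_\eta^\dagger(Q^2)-\cL_t^\dagger(Y)^2\big]
 \le\Tr\rho\big[\cL_t^\dagger(Y^2)-\cL_t^\dagger(Y)^2\big]=\norm{(I-\Pi_t)Y\ket\psi}^2 .
\end{equation}
Since $f(\lambda)\le e^{-k/3}\lambda$, Eq.~\eqref{eq:volume} gives $\Tr Q\le\eta^nve^{-k/3}$. Hence $\norm{Q\ket\xi}^2\le\Tr Q\xi_B\le e^{-k/3}$. Now use $V\ket\phi=\Pi\ket\xi$:
\begin{equation}
 \Tr\sigma f(\hat\sigma_t)=\bra\xi\Pi\,QV\ket\phi\le\norm{Q\ket\xi}+\norm{(I-\Pi)QV\ket\phi}
 \le e^{-k/6}+\frac{2\sqrt{\ln(4/\kappa)}}{g\,k^{1/4}} .
\end{equation}
Finally, $\sigma\le\sigma f(\hat\sigma_t)+e^{2k/3}(t^nv)^{-1}I$, so $\mu_{t,\kappa}(k)\le\Tr\sigma f(\hat\sigma_t)+e^{-k/3}$. The lemma follows because $2e^{-k/6}\le1/(gk^{1/4})$ for $k\ge6$.
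\end{proof}

\subsection{Removing the noise}

Noise may destroy the concentration of a state on a small subspace. The next lemma shows that, when this happens, the state at a slightly higher transmissivity is concentrated on a relatively much smaller subspace.

\begin{lemma}\label{lem:denoise}
For $0<t<t'\le1/2$, $k\ge2$, and $\kappa\coloneqq(t'-t)/k^2$,
\begin{equation}
 \mu_{t,0}(k)\le\mu_{t',0}(2k)+5\mu_{t,\kappa}(k)+5e^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
Split $\sigma_{t',0}=\sigma^++\sigma^-$ spectrally, with $\sigma^+$ containing the eigenvalues above $\lambda_*\coloneqq e^{2k}/(t'^nv)$. The rank of $\sigma^+$ is at most $1/\lambda_*$, so
\begin{equation}
 \Tr\sigma^+\le\mu_{t',0}(2k),\qquad\norm{\sigma^-}_2^2\le\lambda_* .
\end{equation}
Let $T$ be an effect with $\Tr T\le t^nve^{-k}$. For $z\ge0$, put
\begin{equation}
 \varphi(z)\coloneqq\Tr\big[T\,\cH_{tz}(\cL_{t/t'}(\sigma^-))\big].
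\end{equation}
Then $\Tr T\sigma_{t,0}\le\Tr\sigma^++\varphi(0)$. Moreover,
\begin{equation}
 0\le\varphi(z)\le\mu_{t,z}(k)\le\mu_{t,\kappa}(k)\qquad(z\ge\kappa).
 \label{eq:real-axis}
\end{equation}

Write $\chi_Z(w)\coloneqq\Tr ZD(w)$. Plancherel's formula for characteristic functions gives
\begin{equation}
 \varphi(z)=\int_{\mathbb C^n}\overline{\chi_T(w)}\;\chi_{\sigma^-}\big(\sqrt{t/t'}\,w\big)\,e^{-t(z+h)|w|^2}\,\frac{d^{2n}w}{\pi^n},
 \qquad h\coloneqq\frac{t'-t}{2tt'}\ge t'-t .
\end{equation}
Thus $\varphi$ extends continuously to the half-plane $\operatorname{Re}z\ge-h$ and is analytic in its interior. There Cauchy--Schwarz gives
\begin{equation}
 |\varphi(z)|\le\norm T_2\,(t'/t)^{n/2}\norm{\sigma^-}_2\le e^{k/2}.
 \label{eq:half-plane}
\end{equation}
All factors depending on $n$ cancel in this estimate.

Consider the map
\begin{equation}
 z(\zeta)\coloneqq-h+\frac{h\sin\zeta}{\cos(\pi/2k)},\qquad0\le\operatorname{Re}\zeta\le\frac\pi2 ,
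\end{equation}
where $\pi/2k$ means $\pi/(2k)$. It takes values in the half-plane. On the line $\operatorname{Re}\zeta=\pi/2$ it is real and at least $h(\sec(\pi/2k)-1)\ge h/k^2\ge\kappa$. It vanishes at $\zeta=\frac\pi2(1-1/k)$. The three-lines theorem, together with~\eqref{eq:real-axis} and~\eqref{eq:half-plane}, gives
\begin{equation}
 \varphi(0)\le(e^{k/2})^{1/k}\big(\mu_{t,\kappa}(k)+e^{-k}\big)^{1-1/k}\le e^{3/2}\big(\mu_{t,\kappa}(k)+e^{-k}\big).
\end{equation}
Take the supremum over $T$ and use $e^{3/2}<5$.
\end{proof}

\subsection{Completion of the overlap estimate}

For $k<8/g$, the right side of~\eqref{eq:overlap} exceeds one as soon as $C_1\ge3$. Suppose that $k\ge8/g$, and for $j\ge0$ put
\begin{equation}
 k_j\coloneqq2^jk,\qquad t^{(j)}\coloneqq t_1-2^{-j}g,\qquad\kappa_j\coloneqq\frac{t^{(j+1)}-t^{(j)}}{k_j^2}.
\end{equation}
Then $t^{(0)}=t_0$ and $4/\kappa_j\le k_j^3$. Lemmas~\ref{lem:noisy} and~\ref{lem:denoise} imply
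\begin{equation}
 \mu_{t^{(j)},0}(k_j)\le\mu_{t^{(j+1)},0}(k_{j+1})+\frac{15\sqrt{3\ln k_j}}{g\,k_j^{1/4}}+5e^{-k_j}.
\end{equation}
The last two terms are at most a universal constant times $g^{-1}k_j^{-1/5}$. Also, $\mu_{t^{(j)},0}(k_j)\le ve^{-k_j}\to0$. Summing over $j$ bounds $\mu_{t_0,0}(k)$ by a universal constant times $g^{-1}k^{-1/5}$. Since $1-\eta<t_0$, Eq.~\eqref{eq:to-mu} completes the proof of Proposition~\ref{prop:overlap}.

\section{Completion of the proof for arbitrary codes}\label{sec:completion}

\subsection{The vector selected by the decoder}

Fix a code with $L\coloneqq\ln x>0$ and $F>0$. By linearity, we may assume that its encoded state $\ket\phi_{RA}$ is pure. Let $U\colon B\to\widehat RK$ be an isometric extension of the decoder. Define a unit vector $\ket\gamma_{KE}$ and a vector $\ket\theta_{RBE}$ by
\begin{equation}
 \bra{\Phi_M}UV\ket\phi=\sqrt F\,\ket\gamma,\qquad\ket\theta\coloneqq U^\dagger\ket{\Phi_M}\ket\gamma .
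\end{equation}
Then $\bra\theta V\ket\phi=\sqrt F$, and therefore
\begin{equation}
 F\le\bra\theta\Pi\ket\theta .
 \label{eq:F-theta}
\end{equation}
Take a Schmidt decomposition $\ket\gamma=\sum_l\sqrt{p_l}\ket l_K\ket{g_l}_E$ with $p_l>0$, and put $\ket{f_{jl}}\coloneqq U^\dagger\ket j_{\widehat R}\ket l_K$. Then
\begin{equation}
 \ket\theta=\sum_{j=1}^M\sum_l\sqrt{\frac{p_l}M}\,\ket j_R\ket{f_{jl}}_B\ket{g_l}_E,\qquad\sum_{j,l}\proj{f_{jl}}\le I_B .
 \label{eq:theta}
\end{equation}
It suffices to bound $\bra\theta\Pi\ket\theta$ uniformly over finite truncations of the sum over $l$. We assume from now on that this sum is finite, with $\sum_lp_l\le1$.

\subsection{Overlaps between parts of the Schmidt spectrum}

For a bounded interval $J$, let $\ket{\theta_J}$ be the part of~\eqref{eq:theta} with $-\ln p_l\in J$. Let $w_J$ be the sum of these $p_l$, and let $P_J$ project onto the span of the corresponding $\ket{g_l}$. Eq.~\eqref{eq:theta} gives
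\begin{equation}
 \norm{\ket{\theta_J}}^2\le w_J,\qquad\Tr P_J\le w_Je^{\sup J},\qquad
 \norm{(\theta_J)_B}_\infty\le\frac{e^{-\inf J}}M=\tau^ne^{-L-\inf J}.
\end{equation}
We claim that, whenever $0<k\le L+\inf J'-\sup J$,
\begin{equation}
 \abs{\bra{\theta_{J'}}\Pi\ket{\theta_J}}\le\omega(k)\,(w_J+w_{J'}),\qquad
 \omega(k)\coloneqq\sqrt{\frac{C_1}{2\eta-1}}\Big(\frac2k\Big)^{1/10}+e^{-k/4}.
 \label{eq:blocks}
\end{equation}
Indeed, if $w_{J'}\le e^{-k/2}w_J$, the left side is at most $\sqrt{w_Jw_{J'}}\le e^{-k/4}w_J$. Otherwise, $\ket\xi\coloneqq\ket{\theta_{J'}}/\sqrt{w_{J'}}$ satisfies
\begin{equation}
 \norm{\xi_B}_\infty\Tr P_J\le\tau^ne^{-k}\,\frac{w_J}{w_{J'}}\le\tau^ne^{-k/2}.
\end{equation}
Since $P_J\ket{\theta_J}=\ket{\theta_J}$, Proposition~\ref{prop:overlap} proves~\eqref{eq:blocks} in this case too.

\subsection{Summing over scales}

The Schmidt spectrum may be arbitrarily wide, so we group pairs of its values by their separation. For $m\ge0$, partition $[0,\infty)$ into consecutive half-open intervals of length $2^mL/2$, and call this generation $m$. Two intervals of the same generation are neighbors if they are equal or adjacent. The quadrant $[0,\infty)^2$ is the disjoint union of the products $J\times J'$ of the following two kinds:
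\begin{enumerate}
\item $J$ and $J'$ are neighbors in generation $0$.
\item $J$ and $J'$ lie in the same generation $m\ge0$ and are not neighbors, but their parents in generation $m+1$ are neighbors.
\end{enumerate}
Each interval has at most three partners of each kind. The modulus in~\eqref{eq:blocks} is symmetric in the two intervals, so we may take $J$ to be the lower one. Then~\eqref{eq:blocks} applies with $k=L/2$ for the first kind and with $k=2^mL/2$ for the second. The weights in each generation sum to at most one. Hence
\begin{equation}
 \bra\theta\Pi\ket\theta\le6\,\omega(L/2)+6\sum_{m\ge0}\omega(2^mL/2)\le\frac{C_2}{\sqrt{2\eta-1}\;L^{1/10}}
\end{equation}
for a universal constant $C_2$. With~\eqref{eq:F-theta}, this proves~\eqref{eq:uniform}. Together with Proposition~\ref{prop:explicit} and Appendix~\ref{app:quantum}, it completes the proof of Theorem~\ref{thm:main}.

\section{The logarithmic term for secret keys}\label{sec:key}

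We now prove Theorem~\ref{thm:key}. Part~(a) follows from Proposition~\ref{prop:explicit}, Corollary~\ref{cor:main}, and $M_\key^*\ge M^*$.

For part~(b), the sender adds $j$ photons in a random state to each coherent-state codeword. With probability $(1-\eta)^j$, all of them go to the environment. They then mask the codeword from the eavesdropper without disturbing the receiver. Appendix~\ref{app:key} shows that, with $s_j\coloneqq\binom{n+j-1}j$ and $x\le s_j$, the supremum over $(n,M)$ key codes satisfies
\begin{equation}
 \sup\sqrt{F_\key}\ge(1-\eta)^{j/2}-2\,(x/s_j)^{1/8}.
 \label{eq:key-achievable}
\end{equation}
Since $s_j\ge n^j/j!$, part~(b) follows by taking $x$ to be a sufficiently small constant multiple of $n^j$, up to rounding of $M$.

For part~(c), return to the function $G$ in~\eqref{eq:key-G}. The proof of~\eqref{eq:G-small} is unchanged if each $\Lambda_y^{1/2}$ is replaced by $D(z)\Lambda_y^{1/2}$. A displacement of $B$ is a product of a bright displacement, which commutes with $N$, and a dark displacement. Averaging over $z$ shows that~\eqref{eq:G-small} remains true with $(-\tau)^N$ replaced by its image under $\cH_\nu$ on the dark modes.

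The expectation of $(1-u)^nu^N$ in a dark coherent state $\ket z$ is $(1-u)^ne^{-(1-u)|z|^2}$. Gaussian convolution therefore gives
\begin{equation}
 \cH_\nu\big((1+\tau)^n(-\tau)^N\big)=(1-u)^nu^N,\qquad\frac1{1-u}=\frac1{1+\tau}+\nu .
\end{equation}
Consequently,
\begin{equation}
 |G(u)|\le\Big(\frac{1+\tau}{1-u}\Big)^n\frac1x\le\frac2x\qquad\text{for }-\tau\le u\le-\tau+\frac1{2n}.
 \label{eq:short-interval}
\end{equation}

Suppose that (c) fails. Then, along a subsequence of blocklengths, there are key codes with $F_\key\ge1-\varepsilon$ and $x_n/n^j\to\infty$. Choose the associated functions $G_n$ with $G_n(0)\ge1-\varepsilon-1/n$. They are bounded by one on the unit disk. By Montel's theorem, a further subsequence converges locally uniformly to an analytic function $G_\infty$.

For $0\le i\le j$, take the divided difference of $G_n$ at $i+1$ equally spaced points spanning the interval in~\eqref{eq:short-interval}, using the point $-\tau$ when $i=0$. It is $O(n^i/x_n)$, which tends to zero. It also converges to $G_\infty^{(i)}(-\tau)/i!$. Thus $G_\infty$ vanishes to order at least $j+1$ at $-\tau$. The Schwarz lemma gives
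\begin{equation}
 1-\varepsilon\le G_\infty(0)\le\tau^{j+1},
\end{equation}
contrary to the hypothesis. This proves (c). The final assertion of the theorem follows from (b) with $j=1$, (c) with $j$ sufficiently large, and Corollary~\ref{cor:main}.

\section{Conclusion and future research}\label{sec:conclusion}

For every $\eta\in(1/2,1)$ and every fixed infidelity, the unassisted, unconstrained pure-loss channel generates $nq_\eta+O(1)$ ebits in $n$ uses. This answers the finite-blocklength question of~\cite{Wilde2026} throughout the range in which the capacity is positive and finite. Secret-key generation follows the same law for $\varepsilon<\eta$ and gains a logarithmic number of bits for $\varepsilon>\eta$.

\paragraph{The rate of decay.}
The power $1/10$ in~\eqref{eq:uniform} comes from the method and is not expected to be optimal. At a fixed positive rate gap, this bound decays more slowly than the $O(1/n)$ bound of~\cite{Wilde2026}; its strength is its uniformity in $n$. A formal calculation with high-energy thermal inputs suggests that the best bound of the form $F\le x^{-s}$ has $s=2\eta-1$. We have not proved such a bound.

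\paragraph{A limiting fidelity.}
Does $F^*(n,\lceil x2^{nq_\eta}\rceil)$ converge for fixed $x$ as $n\to\infty$? Theorem~\ref{thm:main} shows that any limiting curve tends to one as $x\to0$ and to zero as $x\to\infty$.

\paragraph{Balanced loss and secret keys.}
At $\eta=1/2$, the interval of transmissivities used in Section~\ref{sec:overlap} is empty, and our results do not determine the second-order term. For secret keys, Theorem~\ref{thm:key} identifies the coefficient of $\log_2n$ as $j$ when $\tau^{j+1}<1-\varepsilon<(1-\eta)^j$. It does not identify the coefficient at the remaining values $\varepsilon\ge\eta$.

\begingroup
\raggedright
\endgroup

\appendix
\section{Achievability}\label{app:codes}

In this appendix, $n$ and $M$ are fixed and an energy parameter $m$ tends to infinity. Put $v_m\coloneqq m^n/n!$. Let $P$ project onto the states of $E$ with at most $(1-\eta)m+m^{2/3}$ photons. Then
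\begin{equation}
 \Tr P=(1+o(1))(1-\eta)^nv_m .
 \label{eq:cutoff-dimension}
\end{equation}

\subsection{Entanglement generation}\label{app:quantum}

We prove $F^*\ge1/(1+x)$ by the standard decoupling method~\cite{HHWY2008}. A bounded-remainder achievability result was obtained earlier in~\cite{Mele2025}.

Let $\pi$ be maximally mixed on the input subspace with at most $m$ photons. This subspace has dimension $(1+o(1))v_m$. Choose $\ket\phi$ uniformly from the unit sphere of its tensor product with $R$, and put $\ket\psi\coloneqq V\ket\phi$. The second moment of a random unit vector and the identity $\cL_t(I)=t^{-n}I$ give
\begin{equation}
 \EE\Tr\psi_{RE}^2\le\Tr\cL_\eta(\pi)^2+\frac1M\Tr\cL_{1-\eta}(\pi)^2
 \le\frac{1+o(1)}{v_m}\Big(\eta^{-n}+\frac{(1-\eta)^{-n}}M\Big).
\end{equation}
Fix a vector satisfying this bound and put $Z\coloneqq P\psi_{RE}P$. Chebyshev's inequality for binomial loss gives $\Tr Z=1-o(1)$, uniformly in $\ket\phi$.

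By Uhlmann's theorem, some decoder achieves at least the fidelity between $\psi_{RE}$ and $(I_R/M)\otimes(P/\Tr P)$. H\"older's inequality and~\eqref{eq:cutoff-dimension} now yield
\begin{equation}
 F\ge\frac{(\Tr\sqrt Z)^2}{M\Tr P}\ge\frac{(\Tr Z)^3}{M\,\Tr P\,\Tr Z^2}\ge\frac{1-o(1)}{1+x}.
\end{equation}

\subsection{Secret-key generation}\label{app:key}

We prove~\eqref{eq:key-achievable}. Put $a\coloneqq\sqrt{s_j/x}\ge1$ and $K\coloneqq\lceil a(1-\eta)^nv_m/s_j\rceil$. Choose $MK$ independent points $z_{yl}$ uniformly from the ball $|z|^2\le m$ in $\mathbb C^n$, whose volume is $\pi^nv_m$. Let $\{\ket{u_i}\}_{i=1}^{s_j}$ be an orthonormal basis of the $j$-photon space. Define
\begin{align}
 \ket{\phi_y}&\coloneqq\frac1{\sqrt{MKs_j}}\sum_{l,i}\ket{l,i}_R\,D(z_{yl})\ket{u_i}_A,\\
 \ket{\lambda_y}&\coloneqq\frac1{\sqrt{Ks_j}}\sum_{l,i}\ket{l,i}_R\,\ket{\sqrt\eta\,z_{yl}}_B\,D\big(\sqrt{1-\eta}\,z_{yl}\big)\ket{u_i}_E ,
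\end{align}
where the vector on $B$ is a coherent state. The code uses $\rho_y\coloneqq(\phi_y)_A$. The unit vector $\ket{\lambda_y}$ is the normalized output branch in which all added photons are lost, and
\begin{equation}
 \bra{\lambda_y}V\ket{\phi_y}=\frac{(1-\eta)^{j/2}}{\sqrt M}.
 \label{eq:lost-branch}
\end{equation}

The receiver performs the square-root measurement for the $MK$ coherent states and reports the first index $y$. The error probability of this measurement on a given state is at most the sum of its squared overlaps with the other states~\cite{Hausladen1996}. Each such overlap has mean $\EE e^{-\eta|z-z'|^2}\le1/(\eta^nv_m)$. Therefore
\begin{equation}
 \EE\norm{(I-\Lambda_y^{1/2})\ket{\lambda_y}}^2\le\EE\bra{\lambda_y}(I-\Lambda_y)\ket{\lambda_y}\le\frac{MK}{\eta^nv_m}=\frac1a+o(1).
 \label{eq:key-decoding}
\end{equation}

The marginal $(\lambda_y)_E$ is an average of $K$ independent states, each of purity $1/s_j$. Let $\gamma_E$ be their common mean. Each has mean photon number at most $(1-\eta)m+j$ and photon-number variance $O(m)$, so it has weight $1-o(1)$ on $P$. Compressing to $P$ and applying Cauchy--Schwarz gives
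\begin{equation}
 \EE\norm{(\lambda_y)_E-\gamma_E}_1\le\sqrt{\frac{\Tr P}{Ks_j}}+o(1)=a^{-1/2}+o(1).
\end{equation}
By Uhlmann's theorem and the Fuchs--van de Graaf inequality, there are purifications $\ket{\gamma_y}$ of $\gamma_E$ with
\begin{equation}
 \EE\norm{\ket{\gamma_y}-\ket{\lambda_y}}^2\le a^{-1/2}+o(1).
 \label{eq:key-secrecy}
\end{equation}
Substituting these vectors in~\eqref{eq:key-fidelity} and using~\eqref{eq:lost-branch}, \eqref{eq:key-decoding}, and~\eqref{eq:key-secrecy} gives
\begin{equation}
 \EE\sqrt{F_\key}\ge(1-\eta)^{j/2}-a^{-1/2}-a^{-1/4}-o(1).
\end{equation}
Since $a^{-1/2}\le a^{-1/4}=(x/s_j)^{1/8}$, letting $m\to\infty$ proves~\eqref{eq:key-achievable}.

\end{document}
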